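# Linear Convergence of a Potential Reduction Algorithm for Generalized Nash Equilibrium Problems: A Short Proof of a Corrected Theorem and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Dreves on the potential reduction algorithm for generalized Nash equilibrium problems (GNEPs) with $m$ constraints. Under boundedness, regularity and parameter assumptions, it asserts Q-linear convergence of the KKT residual and R-linear convergence of the distance to the KKT set, for every potential parameter $\zeta\in(m,2m)$. We show that it is false in this generality: for every $\zeta\in(m+\frac12,2m)$ and suitable linesearch parameters, a two-player game gives sublinear convergence. Under the same assumptions, we give a short, self-contained proof of both conclusions for $\zeta\le m+\frac12$, and for all $\zeta\in(m,2m)$ if the constraint functions are convex. In these cases the iterates themselves converge R-linearly, and an adaptive linesearch parameter gives superlinear convergence of the residual. The proof needs neither asymptotic expansions of determinants nor an error bound.

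*Keywords:* Generalized Nash equilibrium problem, potential reduction algorithm, rate of convergence, counterexample.

*2020 Mathematics Subject Classification:* 90C30, 90C51, 91A10.

## 1. Introduction

Many methods for generalized Nash equilibrium problems (GNEPs) solve the concatenated KKT conditions of the players; see [6] for a survey, and [1, 4] for methods with fast local convergence. Their analysis is delicate, because the Jacobian of the KKT system is singular at a solution whenever two players share an active constraint. The potential reduction method of [7, 11] was adapted to GNEPs in [5], where its global convergence was proved. Building on [2], Dreves [3] studied its rate. His main result [3, Theorem 4.12] states that, under Assumption 3.2 below and for every potential parameter $\zeta\in(m,2m)$, the residual converges Q-linearly and the distance to the KKT set converges R-linearly. We know of no other proof of this result.

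Our aim is a simpler proof. However, **the theorem cannot be proved as printed, because it is false**. An inequality is reversed in the proof of [3, Lemma 4.9], and Section 7 gives a counterexample to the theorem itself. We prove its full conclusion under Assumption 3.2 and any one of the following conditions:

- $\zeta\le m+\frac12$. The counterexample shows that this bound cannot be raised without further restrictions.
- All constraint functions are convex.
- The estimate claimed in [3, Lemma 4.9] holds along the iterates. This covers every run to which the argument of [3] applies.

As in [3], the central step is to bound the Newton direction by a multiple of the residual. There this is done by Cramer's rule and a case-by-case expansion of two determinants over a hierarchy of index sets [3, Lemma 4.4 to Lemma 4.7]. We observe instead that the Newton direction almost preserves the ratios of the multipliers of a shared constraint, whereas no nonzero null vector of the limiting Jacobian preserves them. One limit argument then gives the bound. We also replace the error bound of [4], on which [3] relies, by a telescoping sum, which shows in addition that the iterates converge.

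Fixing the ratios of multipliers is the idea behind Rosen's normalized equilibria [9], whose local uniqueness is studied in [10]. Step estimates in the presence of dependent constraints are known for monotone variational inequalities [8]. The descent estimate and the equality of repeated slacks come from [2], the global convergence argument from [5], and the sum of minors in (9) appears in [3, (14)]. We prove everything that we use.

Sections 2 and 3 describe the algorithm and the assumptions. Section 4 contains the whole proof of linear convergence. Sections 5 and 6 treat the superlinear and inexact variants, Section 7 gives the counterexample, and Section 8 concludes.

## 2. Potential reduction algorithm for GNEPs

Player $\nu\in\{1,\dots,N\}$ controls the block $x^\nu$ of $x\in\mathbb R^n$ and solves
$$\min_{x^\nu}\ \theta_\nu(x)\quad\text{s.t.}\quad g^\nu(x)\le0 .$$
The functions $\theta_\nu$ and $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ have locally Lipschitz continuous second derivatives. Let $g=(g_1,\dots,g_m)$ list all constraints, and put
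$$E(x):=\operatorname{blockdiag}\big(\nabla_{x^\nu}g^\nu(x)\big)_{\nu=1}^N,\qquad F(x,\lambda):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N+E(x)\lambda .$$
For $z=(x,\lambda,w)\in\mathbb R^{n+2m}$, the KKT residual and its Jacobian are
$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ \lambda\circ w\end{pmatrix},\qquad JH(z)=\begin{pmatrix}J_xF(x,\lambda)&E(x)&0\\ J_xg(x)&0&I\\ 0&\operatorname{diag}(w)&\operatorname{diag}(\lambda)\end{pmatrix},$$
where $\circ$ is the componentwise product. The set of KKT points is $S:=\{z\mid H(z)=0,\ \lambda\ge0,\ w\ge0\}$. The algorithm moves in the open set
$$Z_I:=\{z\mid \lambda>0,\ w>0,\ g(x)+w>0\}$$
and decreases the potential
$$\psi(z):=2\zeta\ln\|H(z)\|-\sum_{j=1}^{2m}\ln H_{n+j}(z),$$
where the norm is Euclidean. Let $a:=(0_n^\top,1_{2m}^\top)^\top$.

**Algorithm 1** ([3, 5]).

(S.0) Choose $z^0\in Z_I$, $\gamma,\underline\eta\in(0,1)$ and $\zeta\in(m,2m)$. For $k=0,1,\dots$ repeat (S.1) and (S.2).

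(S.1) Choose $\sigma_k\in(0,1)$, put $\mu_k:=\frac1{2m}\sum_{j=1}^{2m}H_{n+j}(z^k)$ and $e^k:=\sigma_k\mu_ka$, and find $d^k=(d_x^k,d_\lambda^k,d_w^k)$ with
$$JH(z^k)d^k=-H(z^k)+e^k. \tag{1}$$

(S.2) Call $t>0$ *acceptable* if $z^k+td^k\in Z_I$ and
$$\psi(z^k+td^k)\le\psi(z^k)+\gamma t\,\nabla\psi(z^k)^\top d^k .$$
Choose $\eta_k\in(\underline\eta,1)$, let $t_k$ be the largest acceptable number among $1,\eta_k,\eta_k^2,\dots$, and set $z^{k+1}:=z^k+t_kd^k$.

We omit the stopping test $H(z^k)=0$, which is never met in $Z_I$. By the backtracking rule, for any $\tau\in(0,1]$,
$$\text{if every }t\in(0,\tau]\text{ is acceptable, then }t_k\ge\eta_k\tau. \tag{2}$$

## 3. Notations and assumptions

**Definition 3.1.** A positive sequence $\{\alpha_k\}$ converges to zero *Q-linearly* if $\limsup\alpha_{k+1}/\alpha_k<1$, and *superlinearly* if $\alpha_{k+1}/\alpha_k\to0$. A nonnegative sequence converges to zero *R-linearly* if it is eventually bounded by a sequence that converges to zero Q-linearly.

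Constants in $\mathcal O(\cdot)$ may depend on the run of the algorithm, but not on $k$. We abbreviate
$$\kappa:=\zeta-m,\qquad h_k:=\|H(z^k)\|,\qquad b_k:=\min_{1\le j\le2m}H_{n+j}(z^k),\qquad s^k:=g(x^k)+w^k .$$
We write $i\sim j$ if $g_i\equiv g_j$. For $\bar z\in S$, let $I^0_=(\bar x)$ be the family of index sets obtained by selecting one index from each $\sim$-class of constraints active at $\bar x$. Finally,
$$M(x,\lambda):=J_xg(x)\,J_xF(x,\lambda)^{-1}E(x).$$
Its submatrix with rows $\alpha$ and columns $\beta$ is $M_{\alpha\beta}$, and $\det M_{\emptyset\emptyset}:=1$.

The following hypotheses are those of [3].

**Assumption 3.2.**

- (A1) $\{z^k\}$ is bounded.
- (A2) $w_i^0=w_j^0$ whenever $i\sim j$.
- (A3) $\sigma_k\mu_k\le c\,h_kb_k$ for some $c>0$ and all $k$, and $\sup_k\sigma_k<1$.
- (A4) $J_xF(x,\lambda)$ is invertible for all $x$ and all $\lambda\ge0$.
- (A5) For each $\bar z\in S$, the nonzero minors $\det M_{\alpha\alpha}(\bar x,\bar\lambda)$, $\alpha\in I^0_=(\bar x)$, have a common sign, and some $\beta\in I_=^0(\bar x)$ satisfies $\det M_{\beta\beta}(\bar x,\bar\lambda)\ne0$ and $\bar\lambda_j>0$ for all $j\in\beta$.
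- (A6) $JH$ is invertible on $Z_I$.

**Remark 3.3.** In [3, Remark 3.3] the second part of (A3) is treated as a consequence of the first. Since $\mu_k\ge b_k$, the first part gives $\sigma_k\le ch_k$, and so it implies the second once $h_k\to0$ is known. We list the second part to avoid circularity. This excludes no run with $h_k\to0$.

By (A3), the perturbation in (1) satisfies
$$\|e^k\|=\mathcal O(h_kb_k),\qquad e^k_{n+i}=e^k_{n+j}\quad\text{for }i\sim j. \tag{3}$$

## 4. Convergence analysis

Throughout this section, $\{z^k\}$ is generated by Algorithm 1 and Assumption 3.2 holds. We begin with the standard consequences of potential reduction, cf. [2, 5]. Part (a) also shows that the linesearch terminates and that $\psi(z^k)$ decreases.

**Lemma 4.1.**

(a) $-2\kappa-2mc\,h_k\le\nabla\psi(z^k)^\top d^k\le-2\kappa(1-\sigma_k)$.

(b) $b_k\ge \exp(-\psi(z^k))\,h_k^{1+2\kappa}$.

(c) $h_k\to0$. *In particular, every accumulation point of $\{z^k\}$ lies in $S$.*

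*Proof.* (a) By (1),
$$\nabla\psi(z^k)^\top d^k=-2\kappa+2\zeta\sigma_k\frac{2m\mu_k^2}{h_k^2}-\sum_{j=1}^{2m}\frac{\sigma_k\mu_k}{H_{n+j}(z^k)}. \tag{4}$$
The lower bound follows from (A3). The upper bound follows from $2m\mu_k^2\le h_k^2$ and $\sum_j\mu_k/H_{n+j}(z^k)\ge2m$, both of which are cases of the Cauchy–Schwarz inequality.

(b) We have
$$\exp\psi(z^k)=h_k^{2\kappa}\prod_{j=1}^{2m}\frac{h_k}{H_{n+j}(z^k)}. \tag{5}$$
Every factor of the product is at least $1$, and one of them is $h_k/b_k$.

(c) Otherwise a subsequence converges to some $\bar z$ with $H(\bar z)\ne0$. By (b) and $\psi(z^k)\le\psi(z^0)$, we have $\bar z\in Z_I$. Along the subsequence, $d^k$ is bounded by (A6), and the slopes in (a) stay below a negative constant. As $\nabla\psi$ is uniformly continuous near $\bar z$, there is $\tau\in(0,1]$ such that all $t\in(0,\tau]$ are acceptable for large $k$ in the subsequence. By (2), $\psi$ drops by a fixed amount infinitely often. This contradicts $\psi(z^k)\to\psi(\bar z)$ along the subsequence. □

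Next we look at the relative changes
$$u_i^k:=d^k_{\lambda,i}/\lambda_i^k,\qquad v_i^k:=d^k_{w,i}/w_i^k .$$

**Lemma 4.2.** *For all $i$ and all $j\sim i$,*
$$u_i^k+v_i^k=-1+\mathcal O(h_k),\qquad u_i^k-u_j^k=\mathcal O(h_k). \tag{6}$$

*Proof.* For the first relation, divide row $n+m+i$ of (1) by $\lambda_i^kw_i^k\ge b_k$ and use (3). If $w_i^k=w_j^k$, then rows $n+i$ and $n+j$ of (1) give $d^k_{w,i}=d^k_{w,j}$. By (A2) and induction, both equalities hold for all $k$. Hence $v_i^k=v_j^k$, and the second relation follows from the first. □

The second relation in (6) is what compensates for the singularity of $JH$ on $S$.

**Lemma 4.3.** $\|d^k\|=\mathcal O(h_k)$.

*Proof.* Suppose not. Then, along a subsequence,
$$h_k/\|d^k\|\to0,\qquad z^k\to\bar z\in S,\qquad d^k/\|d^k\|\to p=(p_x,p_\lambda,p_w)\ne0 .$$
Divide (1) by $\|d^k\|$, and multiply the second relation in (6) by $\lambda_i^k\lambda_j^k/\|d^k\|$. In the limit,
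$$JH(\bar z)p=0,\qquad \bar\lambda_jp_{\lambda,i}=\bar\lambda_ip_{\lambda,j}\quad\text{for }i\sim j. \tag{7}$$
With all matrices evaluated at $\bar z$, the first equation reads, by (A4),
$$p_x=-(J_xF)^{-1}Ep_\lambda,\qquad p_w=Mp_\lambda,\qquad \bar w\circ p_\lambda+\bar\lambda\circ p_w=0. \tag{8}$$

Take $\beta$ from (A5). If $g_i$ is inactive, then $\bar w_i>0=\bar\lambda_i$, so $p_{\lambda,i}=0$. If $j\in\beta$, then $\bar\lambda_j>0=\bar w_j$, so $p_{w,j}=0$. Moreover, with $\xi_j:=p_{\lambda,j}/\bar\lambda_j$, (7) gives $p_{\lambda,i}=\bar\lambda_i\xi_j$ for all $i\sim j$. The rows $\beta$ of $p_w=Mp_\lambda$ therefore say that $B\xi=0$, where
$$B_{lj}:=\sum_{i\sim j}\bar\lambda_iM_{li}\qquad(l,j\in\beta).$$
The determinant is linear in each column, and identical constraints have identical rows in $M$. Hence
$$\det B=\sum_{\alpha\in I_=^0(\bar x)}\Big(\prod_{i\in\alpha}\bar\lambda_i\Big)\det M_{\alpha\alpha}, \tag{9}$$
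which is nonzero by (A5). Thus $\xi=0$ and $p_\lambda=0$; if $\beta=\emptyset$, the latter is immediate. Now (8) gives $p=0$, a contradiction. □

We turn to the behavior of $H$ along $d^k$. The effect of nonconvex constraints is measured by
$$\rho_k:=\max\big\{h_k^2/s_i^k \ \big|\ g_i\text{ is not convex on }\mathbb R^n\big\},\qquad\max\emptyset:=0 .$$

**Lemma 4.4.** *There is $C>0$ such that, for all $k$, $t\in(0,1]$ and $j=1,\dots,2m$,*
$$\|H(z^k+td^k)\|\le(1-t+Cth_k)\,h_k, \tag{10}$$
$$H_{n+j}(z^k+td^k)\ge\big(1-t-Ct(h_k+t\rho_k)\big)\,H_{n+j}(z^k). \tag{11}$$

*Proof.* Since $JH$ is Lipschitz continuous on bounded sets, (1) and Lemma 4.3 give
$$H(z^k+td^k)=(1-t)H(z^k)+te^k+R,\qquad\|R\|\le Lt^2h_k^2,$$
with $L$ independent of $k$ and $t$. By (3), this proves (10), and for (11) it remains to bound the last $2m$ entries of $R$ from below.

For $i\le m$, the entry $R_{n+i}$ is the first-order Taylor remainder of $g_i$. It is nonnegative if $g_i$ is convex, and at least $-Lt^2\rho_ks_i^k$ otherwise.

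Further, $R_{n+m+i}=t^2u_i^kv_i^k\,\lambda_i^kw_i^k$, so it suffices to show that $u_i^kv_i^k=\mathcal O(h_k)$. The quantity $w_i+\sum_{l\sim i}\lambda_l$ is positive at all iterates and, by (A5), at all accumulation points. By (A1) it is bounded away from zero along the sequence. Lemma 4.3 then shows that the smallest of the numbers $|v_i^k|$ and $|u_l^k|$, $l\sim i$, is $\mathcal O(h_k)$. By (6), $\min\{|u_i^k|,|v_i^k|\}=\mathcal O(h_k)$, and both $u_i^k$ and $v_i^k$ are bounded. □

These two estimates control the linesearch.

**Lemma 4.5.** *There is $K>0$ such that, for all $k$, every $t$ with*
$$0<t\le\tau_k:=\frac{1-Kh_k}{1+K\rho_k}$$
*is acceptable. In particular, $t_k\ge\eta_k\tau_k$.*

*Proof.* We may assume $C\ge2mc$. Let $K\ge2C$ and $0<t\le\tau_k$. Then $t<1$ and
$$\omega:=\frac{C(h_k+t\rho_k)}{1-t}\le\frac CK\le\frac12 .$$
By Lemma 4.4, the step $td^k$ multiplies $\|H\|$ by at most $(1-t)(1+t\omega)$, and each $H_{n+j}$ by at least $(1-t)(1-t\omega)>0$. As this holds for all $t\in(0,\tau_k]$, no $\lambda_i$ or $w_i$ vanishes along the segment. Hence $z^k+td^k\in Z_I$, and
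$$\begin{aligned}\psi(z^k+td^k)-\psi(z^k)&\le2\kappa\ln(1-t)+2\zeta\ln(1+t\omega)-2m\ln(1-t\omega)\\&\le-2\kappa t+(2\zeta+4m)\,t\omega .\end{aligned}$$
By Lemma 4.1(a), $\gamma t\,\nabla\psi(z^k)^\top d^k\ge-2\gamma\kappa t-t\omega$. So $t$ is acceptable if $K$ is chosen with $(2\zeta+4m+1)\,C/K\le2(1-\gamma)\kappa$. The last claim follows from (2), and is trivial if $\tau_k\le0$. □

We can now prove the corrected form of [3, Theorem 4.12]. The parameters $\eta_k$ may be fixed, as they are there, or variable.

**Theorem 4.6.** *Let $\{z^k\}$ be generated by Algorithm 1 under Assumption 3.2.*

(a) *The sequence $\{z^k\}$ converges to some $z^*\in S$, and $\|z^k-z^*\|=\mathcal O(h_k)$.*

(b) *If $\{\rho_k\}$ is bounded, then $\inf_kt_k>0$, $\|H(z^k)\|$ converges to zero Q-linearly, and $\|z^k-z^*\|$ and $\operatorname{dist}(z^k,S)$ converge to zero R-linearly.*

(c) *Each of the following conditions implies $\rho_k\to0$, and hence the conclusions of* (b):

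- (C1) $\zeta\le m+\frac12$;
- (C2) *all $g_i$ are convex on $\mathbb R^n$;*
- (C3) *$b_k\ge c_0h_k^{\zeta/m}$ for some $c_0>0$ and all $k$.*

*Proof.* (a) Since $h_k\to0$, (10) gives
$$h_{k+1}\le(1-t_k/2)\,h_k\qquad\text{for large }k. \tag{12}$$
Let $\|d^k\|\le Dh_k$, as in Lemma 4.3. For large $k$,
$$\|z^{k+1}-z^k\|\le Dt_kh_k\le2D\,(h_k-h_{k+1}).$$
Summation shows that $\{z^k\}$ has a limit $z^*$, which lies in $S$, and that $\|z^k-z^*\|\le2Dh_k$ for large $k$.

(b) Lemma 4.5 gives $\liminf t_k>0$, and so $\inf t_k>0$. The Q-linear rate follows from (12), and the R-linear rates from (a).

(c) Under (C2), $\rho_k=0$. Under (C3), $\rho_k\le h_k^{2-\zeta/m}/c_0\to0$. In general, Lemma 4.1(b) gives
$$\rho_k\le\exp(\psi(z^k))\,h_k^{1-2\kappa}, \tag{13}$$
which is bounded under (C1). Then $\inf t_k>0$ by (b), so $\psi(z^k)\to-\infty$ by (S.2) and Lemma 4.1(a), and (13) gives $\rho_k\to0$. □

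**Remark 4.7.**

(i) Lemma 4.9 of [3] asserts that (C3) always holds. Its proof uses $-2m\ln b_k$ as a lower bound for $-\sum_j\ln H_{n+j}(z^k)$, but it is an upper bound. The exponent that the potential provides is the $1+2\kappa$ of Lemma 4.1(b), rather than $\zeta/m=1+\kappa/m$.

(ii) If $\eta_k=\eta$ is fixed and one of (C1)–(C3) holds, then $\tau_k\to1$. Thus eventually $t_k\in\{\eta,1\}$, as claimed in [3, Lemma 4.10], and $\limsup h_{k+1}/h_k\le1-\eta$ by (10).

(iii) For $\zeta>m+\frac12$, Assumption 3.2 alone still gives $h_k=\mathcal O(k^{-1/(2\kappa-1)})$. Indeed, Lemma 4.5 and (13) give $t_k\ge c'h_k^{2\kappa-1}$ for some $c'>0$ and large $k$. By (12), $h_k^{1-2\kappa}$ then grows by at least a fixed amount in each step.

## 5. Superlinear convergence

To accelerate the method, [3] proposes the rule
$$\eta_k:=\max\{\tfrac12,\ 1-\hat c\,h_k^\delta\} \tag{14}$$
with $\hat c>0$. Lemma 4.5 already covers this choice.

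**Theorem 5.1.** *Let Assumption 3.2 and one of* (C1)–(C3) *hold, and let $\eta_k$ be given by* (14) *with $\delta\in(0,1]$. Then $\|H(z^k)\|$ converges to zero superlinearly. Moreover, $h_{k+1}=\mathcal O(h_k^{1+\delta})$ under* (C1) *if $\delta\le1-2\kappa$, under* (C2) *for every such $\delta$, and under* (C3) *if $\delta\le2-\zeta/m$.*

*Proof.* By (10), Lemma 4.5 and $1-\tau_k\le K(h_k+\rho_k)$,
$$\frac{h_{k+1}}{h_k}\le(1-\eta_k)+(1-\tau_k)+Ch_k=\mathcal O(h_k^\delta+\rho_k).$$
This tends to zero by Theorem 4.6(c). In the three listed cases, the proof of that part shows that $\rho_k=\mathcal O(h_k^\delta)$. □

In particular, for convex constraints the choice $\delta=1$ gives quadratic convergence of the residual.

## 6. Inexact potential reduction algorithm

In the inexact method [3, 5], $d^k$ is a descent direction for $\psi$ that solves (1) with
$$e^k:=\sigma_k\mu_ka+q^k,\qquad\|q^k\|\le\delta_kh_k,\qquad\delta_k\to0 .$$
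As in [3, Section 6], we add two hypotheses:

- (A7) $q^k_{n+i}=q^k_{n+j}$ whenever $i\sim j$.
- (A8) $\delta_k=\mathcal O(b_k)$.

With them, Theorems 4.6 and 5.1 remain valid. Indeed, (3) still holds, and the only other place where we used the form of $e^k$ is the slope (4). This slope changes by at most $(2\zeta+2m)\delta_kh_k/b_k$. The change tends to zero along any subsequence that converges in $Z_I$, so the proof of Lemma 4.1(c) applies. By (A3) and (A8), the slope equals $-2\kappa+\mathcal O(h_k)$, which is all that Lemma 4.5 and Theorem 4.6 require.

## 7. A counterexample

We show that Assumption 3.2 alone does not give a linear rate when $\zeta>m+\frac12$.

**Example 7.1.** Let $m\ge1$ and $x=(x^1,x^2)\in\mathbb R^2$, and write $y:=x^2$. The costs are $\theta_1(x)=\frac12(x^1)^2$ and $\theta_2(x)=\frac12y^2$. Player 1 has the constraints
$$g_1(x)=-1-y^2,\qquad g_i(x)=-1\quad(i=2,\dots,m),$$
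and player 2 has none. Each player's problem is convex in that player's variable.

Here $F(x,\lambda)=x$, $E=0$ and $S=\{(0,0,1_m)\}$. No constraint is active, so (A5) holds with $\beta=\emptyset$. Conditions (A4) and (A6) are immediate.

**Proposition 7.2.** *Let $\zeta\in(m+\frac12,2m)$, and let $\gamma,\underline\eta\in(0,1)$ satisfy*
$$2(1-\gamma)\,\underline\eta\,(\zeta-m)>1. \tag{15}$$
*For Example 7.1 there are a point $z^0\in Z_I$ and a rule for $\sigma_k$ with the following property. For every choice of $\eta_k\in(\underline\eta,1)$, Assumption 3.2 holds, $t_k\to0$, and neither $\|H(z^k)\|$ nor $\operatorname{dist}(z^k,S)$ converges to zero R-linearly.*

*Proof.* By (15), we can fix $A<2(1-\gamma)\kappa$ and $\varepsilon>0$ with $\underline\eta A=1+2\varepsilon$. The function
$$\varphi(t):=2\zeta\ln(1-t+t^2)-(2m-1)\ln(1-t)-\ln\big(1-(1+A)t\big)$$
has $\varphi(0)=0$ and $\varphi'(0)=A-2\kappa<-2\gamma\kappa$. Choose $\bar t\in(0,\frac1{1+A})$ such that $\varphi(t)<-2\gamma\kappa t$ on $(0,\bar t\,]$. For $z\in Z_I$ write $s:=g(x)+w$ and $r:=y^2/s_1$, and define
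$$\Omega:=\{z\in Z_I\mid 0<y<1,\ r\ge A/\bar t\,\}.$$
We start at $x^0=(0,\frac12)$ and $\lambda^0=1_m$, and choose $w^0$ so that all $s_i^0$ equal $\bar t/(4A)$. Then $z^0\in\Omega$ and (A2) holds.

*Step 1: a lower bound on the stepsize.* Let $z=z^k\in\Omega$; we drop the index $k$. Equation (1) gives $d_x=-x$ and $d_{w,1}=-s_1-2y^2+\sigma\mu$. A step of length $t$ therefore leads to
$$x^+=(1-t)x,\qquad s_1^+=(1-t-t^2r)\,s_1+t\sigma\mu. \tag{16}$$

Consider first the limiting value $\sigma=0$. Then $s_i^+=(1-t)s_i$ for $i\ge2$, and the numbers
$$v_1=-\frac{s_1+2y^2}{s_1+1+y^2},\qquad v_i=-\frac{s_i}{s_i+1}\quad(i\ge2),\qquad u_i=-1-v_i\quad(i\ge1)$$
all lie in $(-1,0)$. So $\lambda$ and $w$ stay positive for $t\le1$, and $\lambda_iw_i$ is multiplied by
$$1-t+t^2u_iv_i\in[1-t,\ 1-t+t^2].$$
For $0<t\le A/r$, the component $s_1$ is multiplied by a factor in $[1-(1+A)t,\,1-t]$. Since $A/r\le\bar t$, for these $t$ we have $z+td\in Z_I$ and, using (4),
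$$\psi(z+td)-\psi(z)\le\varphi(t)<-2\gamma\kappa t=\gamma t\,\nabla\psi(z)^\top d .$$

This inequality is strict, $Z_I$ is open, and $d$ depends continuously on $\sigma$. Hence, for all sufficiently small $\sigma>0$, every $t$ in the compact interval $[\underline\eta A/r,\,A/r]$ is acceptable. We let $\sigma_k$ be such a value that also satisfies
$$\sigma_k\le\tfrac12,\qquad\sigma_k\mu_k\le\min\{\varepsilon,h_k\}\,b_k .$$
This ensures (A3). The interval contains a power of $\eta_k$, so
$$t_kr_k\ge1+2\varepsilon. \tag{17}$$

*Step 2: the ratio $r_k$ grows.* By (16) and (17),
$$0<\frac{s_1^{k+1}}{s_1^k}\le1-t_k+\varepsilon t_k-t_k^2r_k\le1-(2+\varepsilon)t_k. \tag{18}$$
In particular $t_k<\frac12$, so $0<y_{k+1}<y_k$, and
$$r_{k+1}\ge\frac{(1-t_k)^2}{1-(2+\varepsilon)t_k}\,r_k\ge(1+\varepsilon t_k)\,r_k\ge r_k+\varepsilon .$$
By induction, all iterates lie in $\Omega$ and $r_k\to\infty$.

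*Step 3: conclusion.* By (18), $t_k^2r_k<1+\varepsilon$. Hence $t_k\to0$ and $y_{k+1}/y_k=1-t_k\to1$. Both $h_k$ and $\operatorname{dist}(z^k,S)$ are at least $y_k$, so neither converges to zero R-linearly.

It remains to check (A1). By (5) and the decrease of $\psi$, we have $h_k^{2\kappa}\le\exp\psi(z^0)$. Thus $x^k$, $s^k$ and $\lambda^k\circ w^k$ are bounded. Then $w^k=s^k-g(x^k)$ is bounded, and so is $\lambda^k$, because $w^k\ge1_m$. □

For every $\zeta>m+\frac12$, condition (15) holds if $\gamma$ is small and $\underline\eta$ is close to $1$. With a constant $\eta_k$, the proposition therefore refutes [3, Theorem 4.12] as printed. The rule (14) satisfies $\eta_k>\underline\eta$ if $\underline\eta<\frac12$ or if $\hat c$ is small, so [3, Theorem 5.2] fails as printed too.

Condition (15) is not confined to unusual parameters. It holds for the values $m=6$, $\zeta=9$, $\gamma=0.01$ and $\eta_k\ge\frac12$ of the experiment in [3, Section 7], with $\underline\eta=0.4$. The game in that experiment has affine constraints, so it falls under (C2), in agreement with the rates observed there.

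## 8. Conclusion and outlook

Under Assumption 3.2, the iterates of the potential reduction algorithm converge to a single KKT point. They converge R-linearly, and the residual converges Q-linearly, if $\zeta\le m+\frac12$ or if the constraint functions are convex. Shared constraints are handled by one limit argument. What can destroy the rate is the curvature of a nonconvex constraint, even an inactive one.

We leave two questions open for nonconvex constraints. The first is whether some linesearch parameters violating (15) guarantee a linear rate for a given $\zeta>m+\frac12$. The second is whether, for $\zeta\le m+\frac12$, the order $1+\delta$ in Theorem 5.1 persists when $\delta>1-2(\zeta-m)$.
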